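# Exact regularity conditions for the constrained reformulation of nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Filter methods treat a nonlinear complementarity problem (NCP) by minimizing $\frac12\sum_i[x_iF_i(x)]^2$ subject to $x\ge0$ and $F(x)\ge0$. A KKT point of this program is known to solve the NCP when the Jacobian is positive semidefinite or a $P$-matrix. We consider twice continuously differentiable maps whose Jacobians may have zero or negative principal minors. First, we introduce fold regularity, a pointwise condition on $F'$ and $F''$. Under it, and without any constraint qualification, every bounded connected component of a level set contains a solution. In particular, every strict local minimizer is a solution. Second, under an additional nonsingularity assumption, a KKT point is a solution if and only if it satisfies the second-order necessary condition. Third, fold regularity holds everywhere if and only if the level set property holds for all translates of $F$ and all integer exponents $p\ge2$ in the objective. For maps with concave components, the exponent $2$ alone gives this equivalence.

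**MSC:** 90C33; 90C30; 90C26

**Keywords:** Nonlinear complementarity problems; Constrained reformulation; KKT point; Local minimizer; Level sets; Fold regularity

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be twice continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$

Filter algorithms for (1.1), such as those in [13, 16], work with the case $p=2$ of the program

$$\min\ \Phi_p(x)=\frac1p\sum_{i=1}^n[x_iF_i(x)]^p\quad\text{subject to}\quad x\ge0,\ F(x)\ge0.\tag{1.2}$$

These algorithms are local, so one needs to know when the points they find solve (1.1).

Wang, Gu and Wang [16] proved that, for $p=2$, a KKT point is a solution if the Jacobian there is positive semidefinite or a $P$-matrix. They also proposed regularity conditions at a KKT point, in the tradition of [4, 11]. Such conditions depend on the index sets of the point and hold vacuously at solutions, so they do not identify the maps for which the reformulation is reliable. For affine maps and $p=1$, Cottle, Pang and Venkateswaran [3] showed that all KKT points are solutions, for every constant term, exactly when the matrix is row sufficient. Related results for nonlinear maps and other merit functions appear in [2, 6, 7]. The usual structural hypotheses in this literature are monotonicity, row sufficiency, and the $P$ and $P_0$ properties. All of them make the principal minors of $F'$ nonnegative, and all are preserved by the translations $F\mapsto F(\cdot+a)+b$.

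What is the largest translation-invariant class of nonlinear maps for which (1.2) has no bounded basin without a solution? We answer this question by a condition on $F'$ and $F''$ that we call fold regularity.

- Under fold regularity, every bounded component of a level set of (1.2) contains a solution (Theorem 1).
- If certain principal submatrices of the Jacobian are also nonsingular, then for $p=2$ every KKT point that is not a solution has a critical direction of negative curvature (Theorem 2). Theorems 1 and 2 of [16] follow from this.
- Fold regularity is necessary for the first conclusion to hold for all translates and all integers $p\ge2$. If the components of $F$ are concave, it is already necessary for $p=2$ (Theorem 3).

The class contains all twice continuously differentiable $P_0$-functions, and also maps that are not $P_0$. We know of no earlier characterization of this kind for nonlinear maps.

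Several ingredients come from earlier work. Sign reversal goes back to Gale and Nikaido [8], and the map $x\mapsto(x_iF_i(x))_i$ underlies continuation methods for $P_0$-functions [9]. Problems with negative principal minors were studied in [10, 12], and our sign condition is akin to property $(**)$ of [12]. Folds with a positive null vector and curvature of fixed sign occur in the theorem of Ambrosetti and Prodi [1]. Components of level sets are used to describe nonconvex landscapes in [15].

Section 2 contains the definitions. Sufficiency is proved in Sect. 3 and necessity in Sect. 4. Examples follow in Sect. 5.

*Notation:* $I=\{1,\dots,n\}$, $e_i$ is the $i$th unit vector, $\mathbf 1=\sum_ie_i$, and $x\circ y=(x_iy_i)_i$. The vector $F''(x)[d,d]$ has components $d^T\nabla^2F_i(x)d$. For $A\subseteq I$, we identify $\mathbb R^A$ with the vectors that vanish outside $A$. A vector $z$ is one-signed if $z\ge0$ or $z\le0$. The empty matrix is nonsingular. We write $\Phi=\Phi_2$.

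## 2 Preliminaries

Let $K$ be the feasible set of (1.2). A level set is a set $\{x\in K:\Phi_p(x)\le\eta\}$. A translate of $F$ is a map $x\mapsto F(x+a)+b$ with $a,b\in\mathbb R^n$.

**Definition 1** A *trap* of $\Phi_p$ is a bounded connected component of a level set that contains no solution of (1.1).

A strict local minimizer that is not a solution is a one-point trap.

**Definition 2** A *fold* of $M\in\mathbb R^{n\times n}$ is a pair $(A,D)$, with $\emptyset\ne A\subseteq I$ and $D$ a positive diagonal matrix indexed by $A$, such that $G=M_{AA}+D$ is singular and has a nonsingular principal submatrix of order $|A|-1$.

A fold has left and right null vectors $z,d\in\mathbb R^A\setminus\{0\}$, with $z^TG=0$ and $Gd=0$, which are unique up to scaling. If deleting the index $u$ leaves a nonsingular matrix, then $z_u\neq0$ and $d_u\ne0$.

**Definition 3** A matrix is *fold-positive* if the left null vector of each of its folds is one-signed. The map $F$ is *fold-regular* at $x$ if

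1. $F'(x)$ is fold-positive;
2. for each fold of $F'(x)$, with null vectors $z\ge0$ and $d$,
$$z^TF''(x)[d,d]\le0.\tag{2.1}$$

If $M$ is a $P_0$-matrix, then $\det(M_{AA}+D)>0$, so $M$ has no folds. The Jacobians of a $P_0$-function are $P_0$-matrices [6], and hence such a function is fold-regular everywhere. If every $F_i$ is concave, (2.1) is automatic.

Following [16], we associate with a feasible point $x$ and $s=F(x)$ the index sets

$$R=\{i:x_is_i>0\},\quad C_1=\{i:x_i>0=s_i\},\quad C_2=\{i:x_i=0<s_i\},\quad C_3=\{i:x_i=s_i=0\}.$$

Let $x$ be a KKT point for $p=2$, with multipliers $\mu,\nu\ge0$ and Lagrangian $\mathcal L=\Phi-\mu^TF-\nu^Tx$. Put $M=F'(x)$. Stationarity reads

$$M^Tz+w=0,\qquad\text{where } z_i=x_i^2s_i-\mu_i,\quad w_i=x_is_i^2-\nu_i.\tag{2.2}$$

A second differentiation gives

$$d^T\nabla^2\mathcal L\,d=\sum_i\Big\{[s_id_i+x_i(Md)_i]^2+2x_is_id_i(Md)_i\Big\}+z^TF''(x)[d,d].\tag{2.3}$$

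A direction $d$ is *critical* if $d_i\ge0$ whenever $x_i=0$, $(Md)_i\ge0$ whenever $s_i=0$, and $\nu\circ d=\mu\circ Md=0$. The *second-order necessary condition* says that, for some multipliers, (2.3) is nonnegative on all critical directions.

We use two standard facts.

- A KKT point at which the Hessian of the Lagrangian is positive on all nonzero critical directions is a strict local minimizer [14, Theorem 12.6].
- Let $Z$ be a bounded component of a closed set $X\subseteq\mathbb R^n$. Every neighborhood of $Z$ contains the closure of a bounded open set $O\supseteq Z$ with $\partial O\cap X=\emptyset$. This is the Šura-Bura theorem, which follows from the equality of components and quasi-components in compact spaces [5].

## 3 Sufficient conditions

The matrix $F'(x)+D$ may have a kernel of any dimension. We first show that this kernel splits into folds that do not interact.

**Lemma 1** *Suppose that $F$ is fold-regular in a neighborhood of $x$. Let $D$ be a positive diagonal $n\times n$ matrix and $G=F'(x)+D$. If $z^TG=0$ and $z$ has a positive component, then there is a vector $d$ such that*

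$$Gd=0,\qquad z\circ d\circ d\ge0,\qquad z\circ d\circ d\ne0,\qquad z^TF''(x)[d,d]\le0.$$

*Proof* Put $M=F'(x)$. Choose an inclusion-maximal $T\subseteq I$ with $G_{TT}$ nonsingular, and let $U=I\setminus T\neq\emptyset$. The Schur complement of $G_{TT}$ in $G$ is

$$E=N+D_{UU},\qquad N=M_{UU}-M_{UT}G_{TT}^{-1}M_{TU}.$$

By maximality, all principal minors of $E$ of positive order vanish. Hence $N_{jj}=-D_{jj}$ and $N_{jk}N_{kj}=0$ for distinct $j,k\in U$. In particular,

$$N_{jj}<0,\qquad N_{kk}<0,\qquad |N_{jk}N_{kj}|<\tfrac12N_{jj}N_{kk}.\tag{3.1}$$

We claim that (3.1) and fold positivity imply $N_{jk}=0$. Let $\delta=\pm\frac12|N_{kk}|$. Keep $D$ on $T$, and replace its entries at $j$ and $k$ by

$$-N_{jj}+N_{jk}N_{kj}/\delta\quad\text{and}\quad-N_{kk}+\delta,$$

respectively. Both numbers are positive by (3.1). The Schur complement on $\{j,k\}$ becomes

$$\begin{pmatrix}N_{jk}N_{kj}/\delta&N_{jk}\\N_{kj}&\delta\end{pmatrix}.$$

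We thus obtain a fold on $T\cup\{j,k\}$ whose left null vector has entries $1$ and $-N_{jk}/\delta$ at $j$ and $k$. This vector is one-signed for both signs of $\delta$, which proves the claim.

It follows that $E=0$. Moreover, (3.1) and the nonsingularity of $G_{TT}$ persist under small changes of $(x,D)$. By the claim, *the off-diagonal entries of $E$ vanish identically near $(x,D)$*.

For $j\in U$, let $z^j$ and $d^j$ be the vectors that agree with $e_j$ on $U$ and satisfy $(G^Tz^j)_T=0$ and $(Gd^j)_T=0$. Then $E_{jk}=(z^j)^TGd^k$. Since $E=0$, we have $G^Tz^j=Gd^j=0$. These are the null vectors of a fold on $T\cup\{j\}$, so

$$z^j\ge0,\qquad (z^j)^TF''(x)[d^j,d^j]\le0.\tag{3.2}$$

The derivative of $E_{jk}$ along a variation $\dot G$ is $(z^j)^T\dot Gd^k$. Vary first the entries of $D$, and then $x$ in the direction $d^k$. This yields

$$z^j\circ d^k=0,\qquad (z^j)^TF''(x)[d^k,d^k]=0\qquad(j\ne k).\tag{3.3}$$

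Since $G_{TT}$ is nonsingular, $z=\sum_{j\in U}z_jz^j$. By (3.2), $z_k>0$ for some $k\in U$. Take $d=d^k$. Then (3.3) gives

$$z\circ d\circ d=z_k\,z^k\circ d\circ d,\qquad z^TF''(x)[d,d]=z_k(z^k)^TF''(x)[d,d].$$

The assertion follows from (3.2) and $z^k_k=d_k=1$. □

For $v\ge0$, put $P(v)=\{x\in K:x\circ F(x)\le v\}$.

**Theorem 1** *Let $Z$ be a bounded connected component of some $P(v)$, or of a level set of $\Phi_p$ with $p>0$. If $F$ is fold-regular in a neighborhood of $Z$, then $Z$ contains a solution of (1.1).*

*Proof* Fix $\bar x\in Z$. A level set containing $\bar x$ contains $P(\bar x\circ F(\bar x))$, so it suffices to treat components of $P(v)$.

Suppose that $Z$ contains no solution. Choose a bounded open set $O\supseteq Z$ such that $\partial O\cap P(v)=\emptyset$, $F$ is fold-regular on $O$, and $\overline O$ contains no solution. For $\varepsilon>0$, define

$$V(x)=(x+\varepsilon\mathbf1)\circ(F(x)+\varepsilon\mathbf1),\qquad \beta=V(\bar x)+\varepsilon\mathbf 1,$$

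$$X_\varepsilon=\{x\in\overline O:\ x\ge-\varepsilon\mathbf1,\ F(x)\ge-\varepsilon\mathbf1,\ V(x)\le\beta\}.$$

As $\varepsilon\downarrow0$, every limit of points of $X_\varepsilon$ lies in $P(v)$. Hence $X_\varepsilon\cap\partial O=\emptyset$ for small $\varepsilon$.

Let $\psi_i(t)=-\alpha_i\log t-\log(\beta_i-t)$, where $\alpha_i>0$ is so small that $\psi_i'>0$ on $[\varepsilon,\beta_i)$. Set $\psi_i=+\infty$ at $0$ and $\beta_i$. The function $\Psi=\sum_i\psi_i(V_i)$ is finite at $\bar x$ and attains its minimum on the compact set $X_\varepsilon$ at a point $x^\varepsilon$. All inequalities defining $X_\varepsilon$ are strict there, so $x^\varepsilon$ is an unconstrained local minimizer of $\Psi$.

At this point put

$$\xi=x^\varepsilon+\varepsilon\mathbf1,\qquad D_{ii}=\frac{F_i(x^\varepsilon)+\varepsilon}{\xi_i},\qquad G=F'(x^\varepsilon)+D,\qquad z_i=\xi_i\psi_i'(V_i(x^\varepsilon)).$$

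Then $V'(x^\varepsilon)=\operatorname{diag}(\xi)G$, and stationarity gives $z^TG=0$. For $d\in\ker G$,

$$0\le d^T\nabla^2\Psi(x^\varepsilon)d=-2\sum_i\frac{D_{ii}}{\xi_i}z_id_i^2+z^TF''(x^\varepsilon)[d,d].$$

If $z$ had a positive component, the vector of Lemma 1 would make the right-hand side negative. Thus $z\le0$, and therefore $V(x^\varepsilon)<\varepsilon\mathbf1$. Any accumulation point of $x^\varepsilon$ as $\varepsilon\downarrow0$ is then a solution in $\overline O$, a contradiction. □

**Corollary 1** *Let $x^*$ be a local minimizer of (1.2). Then $x^*$ solves (1.1) in each of the following cases:*

1. *$x^*$ is strict and $F$ is fold-regular near $x^*$, as holds for every $P_0$-function;*
2. *$F$ is a $P$-function.*

*Proof* In case 1, $\{x^*\}$ is a component of a level set.

In case 2, distinct points $x,y\in K$ satisfy $(x_i-y_i)(F_i(x)-F_i(y))>0$ for some $i$, and then $x_iF_i(x)\ne y_iF_i(y)$. Thus every point of $P(x^*\circ F(x^*))$ other than $x^*$ has a strictly smaller objective value. Hence $x^*$ is isolated in that set.

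Theorem 1 applies in both cases. □

We now return to KKT points.

**Theorem 2** *Let $x^*$ be a KKT point of (1.2) with $p=2$, and put $M=F'(x^*)$. Suppose that $F$ is fold-regular near $x^*$ and that $M_{BB}$ is nonsingular whenever $C_1\subseteq B\subseteq C_1\cup C_3$. Then $x^*$ solves (1.1) if and only if it satisfies the second-order necessary condition.*

*More precisely, if $x^*$ is not a solution, then for any multipliers there is a critical direction $d$ with $0\ne d\circ Md\le0$ and*

$$d^T\nabla^2\mathcal L\,d\le-\sum_{i\in R}F_i(x^*)^2d_i^2<0.\tag{3.4}$$

*Proof* At a solution we may take $\mu=\nu=0$, and (2.3) is then a sum of squares.

Suppose that $R\ne\emptyset$. Write $x=x^*$, $s=F(x)$ and $k(h)=F(x+h)-s$, and take $z,w$ from (2.2). Let $\xi,\sigma$ be obtained from $x,s$ by doubling the components in $R$.

For the translate $y\mapsto\sigma+k(y-\xi)$, the point $\xi$ is feasible but is not a solution. By Theorem 1, it is not isolated in the set $P(\xi\circ\sigma)$ of this translate. Hence there is a sequence of nonzero vectors $h\to0$ such that, with $k=k(h)$,

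$$\xi+h\ge0,\qquad\sigma+k\ge0,\qquad(\xi+h)\circ(\sigma+k)\le\xi\circ\sigma.$$

We may assume that $h/\|h\|\to d$, so that $k/\|h\|\to Md$. Eventually $k_{C_1}=0$, $h_{C_2}=0$, and $h_{C_3},k_{C_3}$ are nonnegative and complementary. The same relations hold for $(d,Md)$ in place of $(h,k)$. Furthermore,

$$w_ih_i+z_ik_i\le\begin{cases}-\frac12x_is_ih_ik_i,&i\in R,\\0,&i\notin R.\end{cases}\tag{3.5}$$

By (2.2), the left-hand sides sum to

$$z^T(k-Mh)=\tfrac12z^TF''(x)[h,h]+o(\|h\|^2).$$

Divide (3.5) by $\|h\|$ and pass to the limit. The numbers $w_id_i+z_i(Md)_i$ are nonpositive and sum to zero, so they all vanish. Consequently $d$ is critical, and $s_id_i+x_i(Md)_i=0$ for every $i$.

Next sum (3.5), divide by $\|h\|^2$ and pass to the limit. We obtain

$$z^TF''(x)[d,d]\le-\sum_{i\in R}x_is_id_i(Md)_i=\sum_{i\in R}s_i^2d_i^2.$$

Substitution in (2.3) gives the first inequality in (3.4).

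If $d_R=0$, then $B=C_1\cup\operatorname{supp}d$ lies in $C_1\cup C_3$ and $M_{BB}d_B=0$. This contradicts $\|d\|=1$. Thus $d_R\ne0$. Finally, $d_i(Md)_i$ equals $-s_id_i^2/x_i$ on $R$ and vanishes elsewhere. □

**Remark 1** Theorems 1 and 2 of [16] follow, even for continuously differentiable $F$. Suppose that a KKT point $x^*$ is not a solution. Put $\tilde M=M$ if $M$ is a $P$-matrix, and $\tilde M=M+I_n-zz^T/\|z\|^2$ if $M$ is positive semidefinite, where $I_n$ is the identity matrix. Since $\tilde M^Tz=M^Tz$, the point $x^*$ is a KKT point for the affine map $F(x^*)+\tilde M(x-x^*)$. This map is $P_0$, and it satisfies the nonsingularity assumption because $z_R\ne0$. Theorem 2 gives $0\ne d\circ\tilde Md\le0$, which is impossible for either class of matrices.

## 4 Necessity of the regular conditions

This section proves the converse of Theorem 1. No nonsingularity assumption is made.

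**Theorem 3** *Let $F:\mathbb R^n\to\mathbb R^n$ be twice continuously differentiable.*

1. *If $\Phi$ has no trap for any translate of $F$, then $F'(x)$ is fold-positive for every $x$.*
2. *$F$ is fold-regular at every point if and only if $\Phi_p$ has no trap for any translate of $F$ and any integer $p\ge2$.*
3. *If the components of $F$ are concave, then $\Phi$ has no trap for any translate of $F$ if and only if $F'(x)$ is fold-positive for every $x$.*

We begin by showing that a trap may be constructed on a subset $A$ of the indices. Consider the reduced program

$$\min\ \frac1p\sum_{i\in A}[x_iF_i(x)]^p\quad\text{subject to}\quad x\in\mathbb R^A,\ x\ge0,\ F_A(x)\ge0.\tag{4.1}$$

**Lemma 2** *Let $p\ge2$ be an integer. If (4.1) has a strict local minimizer $x^0$ with value $\eta>0$, then $\Phi_p$ has a trap for some translate of $F$.*

*Proof* Choose a closed ball $\mathcal B\subset\mathbb R^n$ about $x^0$ on which the objective of (4.1) is positive and in which $x^0$ is the unique minimizer of (4.1). Add a large constant $L$ to each $F_i$ with $i\notin A$. Then $x^0$ is feasible for (1.2) with value $\eta$, and $\mathcal B$ contains no solution.

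Suppose that the level set of height $\eta$ meets $\partial\mathcal B$ for arbitrarily large $L$. The coordinates outside $A$ of such points tend to zero as $L\to\infty$. An accumulation point therefore lies on $\partial\mathcal B$, is feasible for (4.1), and has value at most $\eta$. This contradicts the choice of $\mathcal B$. So for large $L$ the component of $x^0$ lies in $\mathcal B$ and is a trap. □

Fix a matrix $M$ and write $w(z)=-M^Tz$. Call $z\ne0$ *reversed* if $z_iw_i(z)>0$ for all $i\in\operatorname{supp}z$. For such a vector, put

$$R=\{i:z_i>0\},\qquad J=\{i:z_i<0\}.$$

For $i\in R$, define $\xi_i,\sigma_i>0$ by $\xi_i\sigma_i^2=w_i(z)$ and $\xi_i^2\sigma_i=z_i$.

**Definition 4** A reversed vector $z$ is a *witness* for $M$ if $R\ne\emptyset$ and

$$Q_z(h)=\sum_{i\in R}\big[\sigma_i^2h_i^2+4\xi_i\sigma_ih_i(Mh)_i+\xi_i^2(Mh)_i^2\big]>0$$

for every nonzero $h\in\mathbb R^R$ with $(Mh)_J=0$.

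A witness for a principal submatrix of $M$ is also a witness for $M$.

**Lemma 3** *If some $F'(\bar x)$ has a witness $z$, then $\Phi$ has a trap for some translate of $F$.*

*Proof* Let $A=R\cup J$ and $\lambda>0$. Translate $F$ so that $\bar x$ moves to a point $x^0\in\mathbb R^R$ with

$$x^0_R=\lambda\xi,\qquad F_R(x^0)=\lambda\sigma,\qquad F_J(x^0)=0.$$

By (2.2), $x^0$ is a KKT point of (4.1) with $p=2$. Its multipliers on $J$ are $\mu_J=-\lambda^3z_J>0$ and $\nu_J=-\lambda^3w_J(z)>0$. The critical directions are the vectors $h\in\mathbb R^R$ with $(Mh)_J=0$, where $M$ is the Jacobian at $x^0$. On them, (2.3) equals

$$\lambda^2Q_z(h)+\lambda^3z^TF''(x^0)[h,h].$$

The second derivative $F''(x^0)$ does not depend on $\lambda$. Hence $x^0$ is a strict local minimizer for small $\lambda$, and Lemma 2 applies. □

We find witnesses by maximizing a Legendre transform of the objective. For $ab\ge0$ let $\theta(a,b)=\frac32(ab)^{2/3}$, and put

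$$\Theta_B(z)=\sum_{i\in B}\theta(w_i(z),z_i).$$

**Lemma 4** *Let $z$ be reversed, with $R\ne\emptyset$. If the Hessian of $\Theta_R$ at $z$ is negative definite on a subspace of $\mathbb R^{R\cup J}$ of dimension $|R|$, then $z$ is a witness.*

*Proof* On the positive quadrant, $\nabla\theta$ is the inverse of the gradient of $\frac12\xi^2\sigma^2$. Let $H$ be block diagonal with blocks

$$\begin{pmatrix}\sigma_i^2&2\xi_i\sigma_i\\2\xi_i\sigma_i&\xi_i^2\end{pmatrix},\qquad i\in R.$$

The Hessian of $\sum_{i\in R}\theta(w_i,z_i)$ in the independent variables $(w_i,z_i)$ is then $H^{-1}$. It has $|R|$ positive and $|R|$ negative eigenvalues.

Let $W$ be the image of the given subspace under $\zeta\mapsto(w_i(\zeta),\zeta_i)_{i\in R}$. Then $\dim W=|R|$, and $H^{-1}$ is negative definite on $W$. Hence $H^{-1}$ is positive definite on the $H^{-1}$-orthogonal complement of $W$.

Take $h$ as in Definition 4 and put $y=(h_i,(Mh)_i)_{i\in R}\neq0$. The identity $w(\zeta)^Th+\zeta^TMh=0$ shows that $y\perp W$. Thus $Hy$ lies in the complement just described, and $Q_z(h)=(Hy)^TH^{-1}(Hy)>0$. □

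**Lemma 5** *Let $a_i,b_i$ $(i\in B)$ and $t$ be finitely many linear forms on $\mathbb R^m$, $m\geq2$. Suppose that they vanish simultaneously only at $0$ and are simultaneously positive at some point. Then there is a point $y$ at which all of them are nonnegative and*

1. *$t(y)>0$;*
2. *for each $i$, $a_i(y)=0$ if and only if $b_i(y)=0$;*
3. *if no form vanishes at $y$, the Hessian of $\Theta=\sum_i\theta(a_i,b_i)$ at $y$ is negative definite on a subspace of dimension $m-1$.*

*Proof* The points where the forms are nonnegative and sum to $1$ make up a polytope $\Sigma$ of dimension $m-1$. Its relative interior consists of the points where all forms are positive.

Choose $L$ so large that $t>0$ at every maximizer of $\Theta+Lt+\ell$ on $\Sigma$, for every linear form $\ell$ with $\|\ell\|\le1$. By Sard's theorem, applied to the gradient of $\Theta+Lt$ on the relative interior, we may choose such an $\ell$ for which all critical points in the relative interior are nondegenerate. Let $y$ be a maximizer. Then assertions 1 and 3 hold.

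Suppose that exactly one of $a_i(y),b_i(y)$ vanishes. Move a small distance $\tau$ from $y$ toward a relative interior point. The $i$th term of $\Theta$ increases by at least $c\tau^{2/3}$ for some $c>0$. Every other term is either smooth at $y$ or zero at $y$, so it decreases by at most $O(\tau)$. The same bound holds for the linear part. This contradicts maximality. □

**Lemma 6** *Suppose that $M$ has no witness. Let $y\ge0$ be reversed with support $B$, and let $o\notin B$ satisfy $M_{Bo}\ne0$. Then $w_o(y)>0$, and $y+\varepsilon e_o$ is reversed for small $\varepsilon>0$.*

*Proof* Suppose that $w_o(y)\le0$. Since $M_{Bo}\ne0$, a small change of $y$ within $\mathbb R^B$ gives $w_o(y)<0$. Then $\varepsilon e_o-y$ is reversed for small $\varepsilon>0$, with $R=\{o\}$ and $J=B$. No nonzero multiple $h$ of $e_o$ satisfies $(Mh)_B=0$, so this vector is a witness. This contradiction shows that $w_o(y)>0$. The last assertion follows by continuity. □

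**Lemma 7** *A matrix with no witness is fold-positive.*

*Proof* Draw an arc $j\to i$ whenever $i\ne j$ and $M_{ij}\ne0$. Every index is considered to reach itself. We prove the following statement by induction on $n$.

$(*)$ *If $M$ has no witness, $z$ is reversed, and some $u\in\operatorname{supp}z$ is reached from every index of $\operatorname{supp}z$, then $z$ is one-signed.*

The paths in $(*)$ may leave $\operatorname{supp}z$. The case $n=1$ is trivial. Assume $(*)$ for all proper principal submatrices, and suppose that $z$ violates it.

*Step 1: we may assume that $\operatorname{supp}z\ne I$.* Suppose that $R\cup J=I$, and let $\epsilon_i$ be the sign of $z_i$. Apply Lemma 5 to the forms $\epsilon_iw_i(y)$ and $\epsilon_iy_i$ $(i\in I)$, with $t(y)=\epsilon_uy_u$. We obtain a reversed vector $y$ with $y_u\ne0$ such that $w(y)$ vanishes outside $\operatorname{supp}y$.

If $y$ has full support, the Hessian of $\Theta_R+\Theta_J$ at $y$ has at least $n-1$ negative eigenvalues. The number of negative eigenvalues is subadditive. Thus the Hessian of $\Theta_R$ has at least $|R|$ of them, or the Hessian of $\Theta_J$ has at least $|J|$. Both $R$ and $J$ are nonempty and $\theta$ is even, so Lemma 4 makes $y$ or $-y$ a witness.

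Hence $\operatorname{supp}y\ne I$. Every index reaches $u$, so some $o\notin\operatorname{supp}y$ has an arc into $\operatorname{supp}y$. Since $w_o(y)=0$, Lemma 6 shows that $y$ is not one-signed. Replace $z$ by $y$.

*Step 2: two separated supports.* Call a strongly connected component of the graph induced on $\operatorname{supp}z$ *terminal* if no arc leads from it to the rest of $\operatorname{supp}z$. The restriction of any reversed vector to a terminal component of its support is again reversed, because $w$ is unchanged on that component.

If there were only one terminal component, the induction hypothesis on $\operatorname{supp}z$ would make $z$ one-signed. So there are at least two. Let $S_1$ be one that is reached from $u$. Inside another one, choose an inclusion-minimal set $S_2$ that is the support of a reversed vector. By the restriction property, $S_2$ is strongly connected.

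By the induction hypothesis, each of $S_1$ and $S_2$ is the support of a nonnegative reversed vector. No arc joins these two sets, but $S_2$ reaches $u$ and hence reaches $S_1$. Take a shortest path

$$S_2\to o_1\to\dots\to o_l\to S_1,\qquad l\ge1.$$

Put $o=o_1$ and $B=S_1\cup\{o_2,\dots,o_l\}$. Then $M_{BS_2}=0$ and $M_{oS_2}\ne0$. Starting from $S_1$, apply Lemma 6 successively to $o_l,\dots,o_1$. This gives a reversed vector $y\ge0$ with support $B$ and $w_o(y)>0$.

*Step 3: construction of a witness.* Call a nonempty set $S\subseteq S_2$ *admissible* if there are $\zeta\in\mathbb R^S$ and $t\in\mathbb R$ such that

$$t>0,\qquad \zeta_i>0,\qquad w_i(\zeta-te_o)>0\qquad(i\in S).\tag{4.2}$$

The set $S_2$ is admissible, as one sees by taking $t$ small. Let $S$ be a minimal admissible set. Then $M_{oS}\ne0$. Indeed, this is known if $S=S_2$, and otherwise $M_{oS}=0$ would make $\zeta$ reversed, contrary to the minimality of $S_2$.

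Apply Lemma 5 to the forms in (4.2), on the space of pairs $(\zeta,t)$, which has dimension $|S|+1$. At the resulting point, $t>0$. If $\zeta=0$, assertion 2 of that lemma gives $tM_{oS}=0$, which is impossible. The same assertion then shows that $\operatorname{supp}\zeta$ is admissible. Hence $\operatorname{supp}\zeta=S$, and assertion 3 applies.

For large $L$, consider

$$\hat z=\zeta-te_o-Ly.$$

Both $\hat z$ and $w(\hat z)$ are negative on $B\cup\{o\}$. Since $M_{BS}=0$, we have $w_i(\hat z)=w_i(\zeta-te_o)>0$ for $i\in S$. Thus $\hat z$ is reversed, with positive set $S$. By assertion 3, the Hessian of $\Theta_S$ at $\hat z$ is negative definite on an $|S|$-dimensional subspace of $\mathbb R^{S\cup\{o\}}$. By Lemma 4, $\hat z$ is a witness. This contradiction proves $(*)$.

*Step 4: folds.* Let $(A,D)$ be a fold with matrix $G$ and left null vector $z$. Choose $u$ such that $G_{TT}$ is nonsingular for $T=A\setminus\{u\}$. Then $z_u\neq0$, and $z$ is reversed because $w_A(z)=Dz$.

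Let $Y\subseteq T$ consist of the indices of $A$ that do not reach $u$. We have $G_{A\setminus Y,Y}=0$. Thus $G_{TT}$ is block triangular, $G_{YY}$ is nonsingular, and $z_Y^TG_{YY}=0$. Hence $z_Y=0$, and $(*)$ shows that $z$ is one-signed. □

*Proof of Theorem 3* Assertion 1 follows from Lemmas 3 and 7. Assertion 3 follows from assertion 1 and Theorem 1, since concavity implies (2.1). Fold regularity is preserved by translations, so Theorem 1 also gives the "only if" part of assertion 2.

For the remaining part, assume that no $\Phi_p$ has a trap for any translate. By Lemma 3, no Jacobian of $F$ has a witness, and by Lemma 7 every Jacobian is fold-positive. Suppose that a fold $(A,D)$ of $M=F'(\bar x)$ has null vectors $z\ge0$ and $d$ with

$$d^THd>0,\qquad\text{where }H=\sum_iz_i\nabla^2F_i(\bar x).$$

We first reduce to the case where $z$ is positive on $A$. Let $B=\operatorname{supp}z$ and $o\in A\setminus B$. Since $w_o(z)=0$, Lemma 6 gives $M_{Bo}=0$. By block triangularity, $(B,D_{BB})$ is a fold with null vectors $z$ and $d_B$.

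For $x$ near $\bar x$, the vector $z$ is still reversed for $F'(x)$. Lemma 6 therefore gives $z^TF'(x)e_o\le0$, with equality at $\bar x$. Differentiating at this local maximum yields $He_o=0$. Hence $d_B^THd_B=d^THd>0$, and we may assume that $A=B$.

Put $G=M_{AA}+D$. For $\rho>0$, an integer $p\ge2$ and $i\in A$, define

$$v_i=\rho\,(D_{ii}z_i^2)^{1/(2p-1)},\qquad\xi_i=\sqrt{v_i/D_{ii}},\qquad\sigma_i=D_{ii}\xi_i.$$

Translate $F$ so that $\bar x$ moves to $\xi\in\mathbb R^A$ and $F_A(\xi)=\sigma$. With $\kappa=\rho^{p-1/2}$, we have $v_i^{p-1}\xi_i=\kappa z_i$. The objective of (4.1) therefore has gradient $\kappa G^Tz=0$ at $\xi$. Its Hessian form on $\mathbb R^A$, divided by $\kappa$, is

$$(p-1)\sum_{i\in A}\frac{z_i}{\xi_iD_{ii}}(Gh)_i^2+2\sum_{i\in A}\frac{z_i}{\xi_i}h_i(Mh)_i+h^THh.\tag{4.3}$$

As $p\to\infty$, $\xi_i\to\sqrt{\rho/D_{ii}}$. Fix $\rho$ so large that the limit of the sum of the last two terms is positive at $h=d$.

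Then (4.3) is positive definite for all large $p$. Otherwise there would be unit vectors $h^p$ on which it is nonpositive, along a sequence $p\to\infty$. The first term forces $Gh^p\to0$, so every accumulation point is a nonzero multiple of $d$. The last two terms have a positive limit there, a contradiction.

Thus $\xi$ is a strict local minimizer of (4.1) with positive value. Lemma 2 produces a trap, contrary to our assumption. This proves (2.1). □

## 5 Some examples

The first example gives a family outside the $P_0$ class. The others show why the hypotheses of Sect. 3 are needed.

**Example 1** (Obstacle problems of Ambrosetti–Prodi type, cf. [1]) Let $n\geq2$, and let $L$ be a symmetric irreducible matrix with nonpositive off-diagonal entries, such as a discrete Laplacian. Denote its two smallest eigenvalues by $\lambda_1<\lambda_2$. Let

$$F_i(x)=(Lx)_i-g_i(x_i),$$

where each $g_i$ is convex and twice continuously differentiable, $g_i'\le\lambda_2$, and $g_i'(t_i)>\lambda_1$ for some $t_i$. The symmetric matrix $F'(t_1,\dots,t_n)$ has a negative eigenvalue, so $F$ is not a $P_0$-function.

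Every $F'(x)$ has at most one negative eigenvalue. By interlacing, the matrix $G$ of a fold has at most one nonpositive eigenvalue, so $0$ is its smallest eigenvalue. By the Perron–Frobenius theorem, its null vector is one-signed. The components of $F$ are concave, and hence $F$ is fold-regular everywhere.

Let $\varphi>0$ be an eigenvector of $L$ for $\lambda_1$, and put $\lambda=\min_ig_i'(t_i)$. By convexity, there is a constant $c$ such that

$$0\le\varphi^TF(x)\le(\lambda_1-\lambda)\varphi^Tx+c\qquad(x\in K).$$

So $K$ is bounded. By Theorem 1, every component of every level set of every $\Phi_p$ contains a solution.

**Example 2** For $n=1$, fold regularity says that $F''\le0$ wherever $F'<0$.

The map $F(x)=1-x$ is fold-regular, and $x=\frac12$ is a KKT point that is not a solution. Thus the second-order condition in Theorem 2 cannot be omitted.

For $F(x)=e^{-x}+\frac1{10}$, condition (2.1) fails. The derivative $(1-x)e^{-x}+\frac1{10}$ of $xF(x)$ increases strictly from a negative to a positive value on $[2,4]$. Hence $\Phi$ has a strict local minimizer that is not a solution. So fold positivity alone is not sufficient for nonlinear maps, even when $p=2$.

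**Example 3** The affine $P_0$-function $F(x)=(1,x_1-1)^T$ gives a feasible NCP with no solution. Every nonempty level set contains the ray $\{1\}\times[0,\infty)$ of global minimizers. Hence neither boundedness in Theorem 1 nor strictness in Corollary 1(1) can be omitted.

**Example 4** Let

$$F(x)=\big(1+(x_1-1)^3,\ x_1-1+x_2^3\big)^T.$$

This is a $P$-function, and the NCP has the solution $(0,1)$. The point $x^*=(1,0)$ is not a solution, but it is a KKT point with $\mu=(0,1)$, $\nu=0$ and

$$F'(x^*)=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad R=\{1\},\qquad C_3=\{2\}.$$

The critical directions are the nonnegative multiples of $e_2$, and (2.3) vanishes on them. So the nonsingularity assumption in Theorem 2 cannot be omitted.

The point $x^*$ is also regular in the sense of [16, Definition 3], with $y=-e_2$. Thus the non-strict version of Theorem 3 of [16], and Corollaries 2 and 4 there, fail as stated. Corollary 1 above gives valid replacements for these two corollaries in terms of local minimizers.

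## 6 Conclusion

For twice continuously differentiable maps, fold regularity ensures that every bounded component of a level set of (1.2) contains a solution of the NCP. With a nonsingularity assumption on the complementary indices, it also ensures, for $p=2$, that KKT points satisfying the second-order necessary condition are solutions. The fold-regular maps form the largest translation-invariant class for which no $\Phi_p$, $p\ge2$, has a trap. Among maps with concave components, they form the largest such class for the filter objective $\Phi$ itself.

For general maps and the single exponent $p=2$, we have proved that the sign condition is necessary. We do not claim this for the curvature condition (2.1), and its exact replacement in that case remains open.
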